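\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Optimal Complexity of Active Set Identification\\ by Safe Screening}
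\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe screening rules remove variables from a convex problem while a solver is
running, without changing the solution. For a smooth loss and any solver with
rate $k^{-\gamma}$, Ndiaye, Fercoq and Salmon showed that the active set is
identified after $O(\delta^{-4/\gamma})$ iterations, where $\delta$ is the
margin of the inactive variables. With the same number of matrix--vector
products, up to a constant factor, we lower the exponent to
$\min\{4/(\gamma+2),1\}$, and to $\min\{4/(\gamma+3),2/3\}$ when the bound is
expressed through column norms. Both exponents are optimal among all safe rules,
even randomized ones. They follow from matching upper and lower bounds on the
cost of a test as a function of the accuracy of the solver, which hold for
losses with a H\"older continuous gradient.
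\end{abstract}

\section{Introduction}

Estimators such as the Lasso are computed by solving a large convex problem
whose solution depends on few of its variables. Safe screening rules
\cite{EVR12} detect the other variables and remove them, and they never remove
a variable by mistake. The Gap Safe rule \cite{FGS15} does so while a solver is
running. It turns the current iterate into a dual point, and the duality gap
into the radius of a ball that contains the dual solution.

Ndiaye, Fercoq and Salmon \cite{NFS21} bounded the number $k_0$ of iterations
after which this rule has removed every inactive variable. Their bound involves
the solver only through its rate. Suppose that the loss has a $\nu$-Lipschitz
gradient, the design matrix $X$ has spectral norm $\sigma$, the domain of the
penalty has radius $R$, and the $k$-th iterate has suboptimality at most
$C/k^\gamma$. If $\delta$ is the margin of the inactive variables, then
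\begin{equation}\label{eq:old}
k_0=O\Big(1+\big(\nu^3\sigma^2R^2C/\delta^4\big)^{1/\gamma}\Big).
\end{equation}
They reach the order $\delta^{-2/\gamma}$ under two more conditions: a quadratic
error bound, and a Lipschitz condition on the subdifferential of the conjugate
penalty.

The Gap Safe rule makes a constant number of products with $X$ or $X^\top$ per
iteration. We determine the best use of this budget, and of any other. Our
contributions are the following.
\begin{itemize}
\item We construct a safe rule that makes $O(1)$ products per iteration on
average, knows none of $C,\gamma,\delta$, and achieves for every solver
\begin{equation}\label{eq:new}
k_0=O\Big(1+\min\Big\{\big(\nu^3\sigma^2R^2C/\delta^4\big)^{1/(\gamma+2)},\
\nu\sigma R/\delta\Big\}\Big).
\end{equation}
Given a bound on $\sum_j\norm{X_j}|\hat\beta_j|$ for a solution $\hat\beta$,
such as $\norm{X}_FR$, the exponent of $1/\delta$ drops to
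$\min\{4/(\gamma+3),2/3\}$, at the price of a logarithm of the dimension
(Corollary~\ref{cor:iter}).

\item We derive these rates from a bound on the number of products that suffice
to identify the active set from an iterate of any given accuracy
(Theorem~\ref{thm:upper}). The gradient of the loss need only be H\"older
continuous, so the dual need not be strongly concave. The bound also accounts
for strongly convex penalties and small active sets. With $s$ active features
and a smooth loss, it gives $k_0=O(1+(\nu C/\delta^2)^{1/\gamma}+s)$ with no
further assumption.

\item We prove a matching lower bound for all rules, whether or not they use a
duality gap, and even if they may err with probability $1/4$
(Theorem~\ref{thm:lower}). In the smooth case it already holds for the Lasso.
It shows that \eqref{eq:old} is exact for the Gap Safe rule and that no safe
rule with the same budget improves on \eqref{eq:new}.
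\end{itemize}

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, and
$\cB(\theta,\varrho)$ for a closed ball. The Fenchel conjugate of $f$ is $f^*$,
and $\iota_K$ is the convex indicator of a set $K$. The columns of
$X\in\R^{n\times p}$ are $X_1,\dots,X_p$. They are partitioned into groups
$g\in\mathcal G$, with corresponding blocks $X_g$ and $\beta_g$. For probability
vectors, $\KL(w,w')=\sum_jw_j\log(w_j/w'_j)$. We set $\ell=1+\log(2p)$.

\section{General framework}

We study the problem
\[
\hat\beta\in\argmin_{\beta\in\R^p}P(\beta),\qquad
P(\beta)=f(X\beta)+\Omega(\beta),\qquad
\Omega(\beta)=\sum_{g\in\mathcal G}\Omega_g(\beta_g).
\]
Each $\Omega_g$ is proper, closed and convex. We assume that a solution exists
and write $\hat P=P(\hat\beta)$. The loss $f:\R^n\to\R$ is convex and, for some
$\kappa\in(0,1]$ and $\nu>0$,
\begin{equation}\label{eq:holder}
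\norm{\nabla f(z)-\nabla f(z')}\le\nu\norm{z-z'}^\kappa
\qquad\text{for all }z,z'.
\end{equation}
We put
\[
r=1+1/\kappa\ge2,\qquad \varphi(t)=\frac{t^r}{r\nu^{r-1}}\quad(t\ge0).
\]
The smooth case treated in \cite{NFS21} is $\kappa=1$, where $r=2$ and
$\varphi(t)=t^2/(2\nu)$.

For $K\subset\R^p$, define
\[
\theta_\beta=-\nabla f(X\beta),\quad
\cL(\beta,\theta)=\Omega(\beta)-\ip{\theta}{X\beta}-f^*(-\theta),\quad
D_K(\theta)=\inf_{\beta\in K\cap\dom\Omega}\cL(\beta,\theta).
\]
The dual solution is $\hat\theta=\theta_{\hat\beta}$. Since
$X^\top\hat\theta\in\partial\Omega(\hat\beta)$, we have
\begin{equation}\label{eq:saddle}
\cL(\hat\beta,\theta)\le\hat P\le\cL(\beta,\hat\theta)
\qquad\text{for all }\beta,\theta .
\end{equation}

\begin{lemma}\label{lem:growth}
Let $\beta\in\dom\Omega$, $\theta\in\R^n$, and let $K$ contain a solution. Then
\[
\varphi(\norm{\theta_\beta-\hat\theta})\le P(\beta)-\hat P,\qquad
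\varphi(\norm{\theta-\hat\theta})\le\hat P-D_K(\theta)\le P(\beta)-D_K(\theta).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:holder},
$f(z+h)\le f(z)+\ip{\nabla f(z)}{h}+\frac{\nu}{1+\kappa}\norm{h}^{1+\kappa}$.
Inserting this in $f^*(v)=\sup_h\ip{v}{z+h}-f(z+h)$ gives
$f(z)+f^*(v)-\ip{z}{v}\ge\varphi(\norm{v-\nabla f(z)})$. Hence
\[
P(\beta)-\cL(\beta,\theta)\ge\varphi(\norm{\theta-\theta_\beta}).
\]
Taking $\theta=\hat\theta$ and using \eqref{eq:saddle} proves the first claim.
In particular $\hat\theta$ does not depend on the chosen solution. Taking for
$\beta$ a solution in $K$ proves the second claim.
\end{proof}

\subsection{Sphere tests}

Fix a point $\beta_g^\star$ for each group, typically $0$, and let $C_g$ be the
interior of $\partial\Omega_g(\beta_g^\star)$. The inactive and active sets are
\[
\cZ=\{g:\ X_g^\top\hat\theta\in C_g\},\qquad \cA=\mathcal G\setminus\cZ .
\]
For $g\in\cZ$, every solution has $\hat\beta_g=\beta_g^\star$
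\cite[Section~2.1]{NFS21}. We write $s=\sum_{g\in\cA}|g|$ for the number of
active features.

A sphere test needs the sizes of the blocks. We assume that matrices
$H_g\succeq X_g^\top X_g$ are given and define, with $\sup\emptyset=0$,
\[
\delta_g(\theta)=\sup\{t\ge0:\ X_g^\top\theta+H_g^{1/2}\cB(0,t)\subset C_g\},
\qquad \delta=\min_{g\in\cZ}\delta_g(\hat\theta).
\]
We call $\delta$ the \emph{margin}. For $H_g=X_g^\top X_g$ it is twice the
quantity $\delta_{\cZ}$ of \cite{NFS21}. We leave aside the trivial case
$\delta=\infty$.

Since $C_g$ is open, $\delta_g(\hat\theta)>0$ exactly when $g\in\cZ$. Since
$X_g^\top\cB(0,1)\subset H_g^{1/2}\cB(0,1)$, we have
\begin{equation}\label{eq:lip}
\delta_g(\theta')\ge\delta_g(\theta)-\norm{\theta-\theta'}.
\end{equation}
A ball $\cB(\theta,\varrho)$ that contains $\hat\theta$ is a \emph{safe sphere}.
Its test discards the groups with $\delta_g(\theta)>\varrho$. By \eqref{eq:lip},
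it only discards groups of $\cZ$, and it discards all of them if
$\varrho<\delta/2$. When exactly the groups of $\cZ$ are discarded, we say that
the active set is \emph{identified}.

\subsection{Prior bounds and examples}

We use whichever of the following bounds are available.
\begin{description}
\item[(A1)] Numbers $M_j>0$ and $\Lambda_1>0$ are known, with
$\norm{X_j}\le M_j$ and $\sum_jM_j|\hat\beta_j|\le\Lambda_1$ for some solution.
\item[(A2)] Numbers $\sigma,R>0$ are known, with $\norm{X}\le\sigma$ and
$\norm{\hat\beta}\le R$ for some solution. We set $\Lambda_2=\sigma R$.
\item[(A3)] Numbers $\sigma,\mu>0$ are known, with $\norm{X}\le\sigma$ and
$\Omega$ $\mu$-strongly convex. For the analysis we set
$\Lambda_3=\sigma\sqrt{\varphi(\delta)/\mu}$.
\end{description}

\paragraph{Bounded domain.} This is the setting of \eqref{eq:old}. It implies
(A2), and also (A1) with $M_j=\norm{X_j}$ and $\Lambda_1=\norm{X}_FR$ once zero
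columns are removed.

\paragraph{Sparse regression and classification.} If $f\ge0$ and
$\Omega=\lambda\norm{\cdot}_1$, then $\norm{\hat\beta}_1\le P(0)/\lambda$. So
(A1) and (A2) hold although the domain is unbounded. The elastic net also
satisfies (A3).

\paragraph{Robust losses.} The loss $\sum_i|y_i-z_i|^{1+\kappa}$ satisfies
\eqref{eq:holder}. For $\kappa<1$ its conjugate is not strongly convex.

\subsection{Cost of a rule}

A rule receives $f$, $\Omega$, the $\beta_g^\star$ and $H_g$, the constants in
\eqref{eq:holder}, the available bounds, and the iterates of a solver. It
accesses $X$ through \emph{products} $v\mapsto Xv$ and $v\mapsto X^\top v$. Its
cost is the number of products. Other computations are exact and are not
counted. A rule is \emph{safe} if, whatever the iterates, it only discards
groups with $\hat\beta_g=\beta_g^\star$.

\begin{remark}
As for the Gap Safe rule, safety may not rely on the rate of the solver. A
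trusted numerical bound on $P(\beta)-\hat P$ would give a safe sphere at once by
Lemma~\ref{lem:growth}. The question is how long it takes to obtain a guarantee
from the data.
\end{remark}

\section{Explicit construction of safe spheres}

Fix an iterate $\beta\in\dom\Omega$ and set
\[
\cE=P(\beta)-\hat P,\qquad\rho=\varphi^{-1}(\cE).
\]
The rule does not know these numbers. By Lemma~\ref{lem:growth}, $\theta_\beta$
lies within distance $\rho$ of $\hat\theta$. Its dual value can still be poor,
because $D_K$ is not smooth. We therefore keep the primal point and spend the
whole budget on the dual point.

\subsection{Dual ascent from a nearby point}

\begin{definition}
An \emph{ascent procedure} on $K$ with rate $\omega$ takes $\theta_0\in\R^n$,
$\varrho>0$ and an integer $T\ge1$. It makes at most $4T+1$ products and returns
a point $\theta$ such that
\[
\norm{\theta_0-\hat\theta}\le\varrho\quad\Longrightarrow\quad
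\hat P-D_K(\theta)\le\varrho\,\omega(T).
\]
\end{definition}

\begin{lemma}\label{lem:l2}
Under (A2), there is an ascent procedure on $K=\cB(0,R)$ with
$\omega(T)=2\Lambda_2/T$.
\end{lemma}

\begin{proof}
Let $\eta_1=R/(\sigma\varrho)$, $\eta_2=\varrho/(\sigma R)$ and $x_0=0$, and run
\[
x_{t+1}=\prox_{\eta_1(\Omega+\iota_K)}(x_t+\eta_1X^\top\theta_t),\quad
\theta_{t+1}=\prox_{\eta_2f^*(-\cdot)}\big(\theta_t-\eta_2X(2x_{t+1}-x_t)\big).
\]
As $\eta_1\eta_2\norm{X}^2\le1$, the ergodic bound of Chambolle and Pock
\cite[Theorem~1 and Remark~2]{CP16} applies. The averages $\bar x,\bar\theta$ of
iterates $1,\dots,T$ satisfy, for all $x\in K\cap\dom\Omega$,
\[
\cL(\bar x,\hat\theta)-\cL(x,\bar\theta)\le
\frac1T\Big(\frac{\norm{x}^2}{\eta_1}+
\frac{\norm{\hat\theta-\theta_0}^2}{\eta_2}\Big)\le\frac{2\sigma R\varrho}{T}.
\]
Return $\bar\theta$ and use \eqref{eq:saddle}.
\end{proof}

Under (A1) a higher power of $T$ is possible. The procedure below remembers
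$X^\top$ on a growing subspace and treats the known part of $X$ implicitly. An
error caused by the unknown part reveals a component of the columns, and each
column has a bounded squared norm to reveal. Learning a model of the matrix in
this way is an idea of \cite{KOS26}. The step-size condition is of the type used
in \cite{MS12,KOS26}, and the correction step combines \cite{Tseng00} with the
second-order multiplicative update of \cite{SL14}.

\begin{lemma}\label{lem:l1}
Under (A1), there is an ascent procedure on
$K=\{x:\sum_jM_j|x_j|\le2\Lambda_1\}$ with $\omega(T)=30\,\ell\Lambda_1/T^{3/2}$.
\end{lemma}

\begin{proof}
\emph{Normalization.} Let $\Delta$ be the probability simplex of $\R^{2p}$. The
map $(Ew)_j=2\Lambda_1(w_j-w_{p+j})/M_j$ sends $\Delta$ onto $K$. Because of the
factor $2$, the solution in (A1) equals $E\hat w$ for some $\hat w\in\Delta$
with positive entries. The columns of $Z=-XE/(2\Lambda_1)$ have norm at most
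$1$. Define
\[
F(w,\zeta)=\frac{\sqrt\ell}{2\Lambda_1\varrho}\,
\cL\Big(Ew,\ \theta_0+\frac{\varrho}{\sqrt\ell}\zeta\Big)
=u(w)+\ip{\zeta}{Zw}-v(\zeta).
\]
Here $u$ and $v$ are proper closed convex functions, known after the product
$X^\top\theta_0$. Below, $w$ ranges over $\Delta\cap\dom u$ and $\zeta$ over
$\dom v$. Let $\hat\zeta$ correspond to $\hat\theta$, and let
$\hat F=F(\hat w,\hat\zeta)$. For $z=(w,\zeta)$ and $z'=(w',\zeta')$, write
$\mathsf D(z,z')=\KL(w,w')+\frac12\norm{\zeta-\zeta'}^2$.

\emph{Trial point.} At step $t=0,\dots,T-1$ we hold a subspace $V_t\subset\R^n$
with orthogonal projector $\Pi_t$, the matrix $\Pi_tZ$, and a pair
$z_t=(w_t,\zeta_t)$ with $w_t\in\Delta$ positive and $\zeta_t\in V_t$. Initially
$V_0=\{0\}$, $w_0$ is uniform and $\zeta_0=0$. Let $B_t=(I-\Pi_t)Z$. After the
product $Zw_t$, we know the function
\[
F_t(w,\zeta)=F(w,\zeta)-\ip{\zeta}{B_t(w-w_t)}
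=u(w)+\ip{\zeta}{Zw_t+\Pi_tZ(w-w_t)}-v(\zeta).
\]
For $\eta>0$, let $\tilde z=\tilde z(\eta)=(\tilde w,\tilde\zeta)$ be the unique
saddle point of the strongly convex, strongly concave function
$\eta F_t(w,\zeta)+\KL(w,w_t)-\frac12\norm{\zeta-\zeta_t}^2$. The vector
$\tilde w$ is positive, because $u(\hat w)<\infty$ and the entropy has infinite
slope at the boundary. Put $J(\eta)=\mathsf D(\tilde z(\eta),z_t)$. The
optimality conditions give the three-point inequality
\begin{equation}\label{eq:three}
\eta\,[F_t(\tilde w,\zeta)-F_t(w,\tilde\zeta)]\le
\mathsf D(z,z_t)-\mathsf D(z,\tilde z)-J(\eta)\qquad\text{for all }z=(w,\zeta).
\end{equation}

\emph{Step size.} Let $\eta<\eta'$. Apply \eqref{eq:three} for $\eta$ at
$\tilde z(\eta')$ and for $\eta'$ at $\tilde z(\eta)$. Divide by $\eta$ and
$\eta'$ respectively and add. The left sides cancel, so
\[
\mathsf D(\tilde z(\eta'),\tilde z(\eta))\le(1-\eta/\eta')\,(J(\eta')-J(\eta)).
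\]
Thus $J$ is nondecreasing. By Pinsker's inequality $\tilde z(\cdot)$ is
continuous, and so is $J$. Hence $\eta^2J(\eta)$ is continuous and tends to $0$
with $\eta$. Take $\eta_t=T^{3/2}$ if this gives $\eta_t^2J(\eta_t)\le1/32$.
Otherwise take $\eta_t$ with $\eta_t^2J(\eta_t)=1/32$. This search uses no
product. From now on $\tilde z=\tilde z_t=\tilde z(\eta_t)$ and $J_t=J(\eta_t)$.

\emph{Update.} Set
\begin{gather*}
a=\eta_tB_t^\top\tilde\zeta,\qquad b=\eta_tB_t(\tilde w-w_t),\qquad
V_{t+1}=V_t+\mathrm{span}\{\tilde\zeta,b\},\\
h_j=\norm{(\Pi_{t+1}-\Pi_t)Z_j}^2\in[0,1],\qquad
w_{t+1,j}\propto\tilde w_je^{-a_j-h_j},\qquad\zeta_{t+1}=\tilde\zeta+b .
\end{gather*}
The product $Z\tilde w$ gives $b$. At most two products with $Z^\top$, on the
new orthonormal basis vectors, give $\Pi_{t+1}Z$, $a$ and $h$. A step therefore
costs at most four products.

\emph{Error bounds.} Since $\zeta_t\in V_t$ and $\tilde\zeta\in V_{t+1}$, we
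have $a_j=\eta_t\ip{(\Pi_{t+1}-\Pi_t)Z_j}{\tilde\zeta-\zeta_t}$. So
$a_j^2\le2\eta_t^2J_th_j\le h_j/16$. From $e^{-h_j}\le1-h_j/2$ and
$3/4\le e^{-a_j}\le1-a_j+a_j^2$ we get $e^{-a_j-h_j}\le1-a_j-h_j/4$. The
logarithm of the normalizing constant of $w_{t+1}$ is then at most
$-\ip{a+h/4}{\tilde w}$, which gives
\begin{equation}\label{eq:werr}
\ip{a}{\tilde w-w}-\KL(w,\tilde w)\le
-\KL(w,w_{t+1})+\ip{h}{w}-\tfrac14\ip{h}{\tilde w}.
\end{equation}
Next, $b\in V_{t+1}\cap V_t^\perp$, so
$b=\eta_t(\Pi_{t+1}-\Pi_t)Z(\tilde w-w_t)$. Let
$\xi_j=\sqrt{w_{t,j}}-\sqrt{\tilde w_j}$. Then
$w_{t,j}-\tilde w_j=2\sqrt{\tilde w_j}\,\xi_j+\xi_j^2$, and the Hellinger bound
gives $\norm{\xi}^2\le\KL(\tilde w,w_t)\le J_t$. By the Cauchy--Schwarz
inequality,
\[
\norm{b}\le\eta_t\sum_j\sqrt{h_j}\,|w_{t,j}-\tilde w_j|
\le\eta_t\Big(2\sqrt{\ip{h}{\tilde w}J_t}+J_t\Big).
\]
Hence $\frac12\norm{b}^2\le\frac18\ip{h}{\tilde w}+\frac1{32}J_t$, and
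\begin{equation}\label{eq:zerr}
\ip{b}{\hat\zeta-\tilde\zeta}-\tfrac12\norm{\hat\zeta-\tilde\zeta}^2\le
-\tfrac12\norm{\hat\zeta-\zeta_{t+1}}^2+\tfrac18\ip{h}{\tilde w}+\tfrac1{32}J_t.
\end{equation}

\emph{Potential.} Take $\zeta=\hat\zeta$ in \eqref{eq:three}. Replacing $F_t$ by
$F$ adds to the left side the quantity
\[
\ip{b}{\hat\zeta}-\ip{a}{w-w_t}=\ip{b}{\hat\zeta-\tilde\zeta}+\ip{a}{\tilde w-w},
\]
where we used $\ip{a}{\tilde w-w_t}=\ip{b}{\tilde\zeta}$. Define
\[
\Phi_t(w)=\KL(w,w_t)+\tfrac12\norm{\hat\zeta-\zeta_t}^2+
\sum_jw_j\norm{(I-\Pi_t)Z_j}^2\ \ge0 .
\]
The last sum decreases by $\ip{h}{w}$ at step $t$. So
\eqref{eq:three}--\eqref{eq:zerr} yield
\[
\eta_t[F(\tilde w_t,\hat\zeta)-F(w,\tilde\zeta_t)]+\tfrac12J_t
\le\Phi_t(w)-\Phi_{t+1}(w).
\]
Now assume $\norm{\theta_0-\hat\theta}\le\varrho$. Then
$\norm{\hat\zeta}^2\le\ell$ and $\Phi_0(w)\le\log(2p)+\ell/2+1=3\ell/2$. Let
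$S=\sum_t\eta_t$ and $\bar\zeta=\sum_t\eta_t\tilde\zeta_t/S$. Summing over $t$
and using \eqref{eq:saddle} and concavity in $\zeta$, we obtain
\begin{equation}\label{eq:sum}
S\,[\hat F-F(w,\bar\zeta)]+\tfrac12\sum_tJ_t\le\tfrac32\ell
\qquad\text{for all }w.
\end{equation}
At $w=\hat w$ the bracket is nonnegative, so $\sum_tJ_t\le3\ell$. If some
$\eta_t$ equals $T^{3/2}$, then $S\ge T^{3/2}$. Otherwise
$\sum_t\eta_t^{-2}=32\sum_tJ_t\le96\ell$, and H\"older's inequality gives
$T\le S^{2/3}(96\ell)^{1/3}$. In both cases $S\ge T^{3/2}/\sqrt{96\ell}$. Return
$\theta=\theta_0+\varrho\bar\zeta/\sqrt\ell$. By \eqref{eq:sum},
\[
\hat P-D_K(\theta)\le\frac{2\Lambda_1\varrho}{\sqrt\ell}\cdot\frac{3\ell}{2S}
\le\frac{30\,\ell\Lambda_1\varrho}{T^{3/2}} . \qedhere
\]
\end{proof}

\subsection{Adapting to the accuracy of the solver}

An ascent procedure should be called with $\varrho$ close to the unknown $\rho$.
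The duality gap already computed provides a suitable guess, and this costs only
a constant factor.

\begin{proposition}\label{prop:adapt}
Assume (A1) or (A2), and let $\omega$ be the corresponding rate. For any power
of two $T\ge1$, at most $20T$ products suffice to construct and test two safe
spheres whose radii $\varrho'$ and $\varrho''$ satisfy
\[
\varphi(\varrho')\le8\max\{\cE,\ \rho\,\omega(T)\},\qquad
\varphi(\varrho'')/\varrho''=4\,\omega(T).
\]
\end{proposition}

\begin{proof}
Let $\Lambda$ be $\Lambda_1$ or $\Lambda_2$, and write $T=2^I$ and
$\omega_i=\omega(2^i)$. In both cases $\omega_0\ge\Lambda$,
$\omega_{i-1}\le4\omega_i$, $\norm{X\hat\beta}\le\Lambda$, and
$\norm{Xx}\le2\Lambda$ on $K$.

\emph{First sphere.} We have $D_K(\theta)=-f^*(-\theta)-\psi(\theta)$, where
$\psi(\theta)=\max_{x\in K}\ip{\theta}{Xx}-\Omega(x)$ is $2\Lambda$-Lipschitz.
Let $\theta^{(0)}$ minimize $f^*(-\theta)+2\Lambda\norm{\theta-\theta_\beta}$. A
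minimizer exists because $f$ is finite, which makes $f^*$ coercive. Comparing
with $\hat\theta$ gives
\begin{align*}
-D_K(\theta^{(0)})
&\le f^*(-\theta^{(0)})+2\Lambda\norm{\theta^{(0)}-\theta_\beta}+\psi(\theta_\beta)\\
&\le f^*(-\hat\theta)+\psi(\hat\theta)+4\Lambda\rho=-\hat P+4\Lambda\rho .
\end{align*}
Write $G_i=P(\beta)-D_K(\theta^{(i)})$. For $i=1,\dots,I$, call the procedure
from $\theta_\beta$ with $2^i$ steps and $\varrho=G_{i-1}/(8\omega_i)$. Let
$\theta^{(i)}$ be the better, for $D_K$, of its output and $\theta^{(i-1)}$. (If
a gap vanishes, stop with a sphere of radius zero.) We claim that
\[
G_i\le8\max\{\cE,\rho\,\omega_i\}.
\]
This holds for $i=0$, since $G_0\le\cE+4\Lambda\rho$. Let $i\ge1$. If
$G_{i-1}\le8\max\{\cE,\rho\omega_i\}$, the claim follows from $G_i\le G_{i-1}$.
Otherwise $\varrho>\rho$ and $\cE<G_{i-1}/8$. The guarantee of the procedure
then applies, and
\[
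G_i\le\cE+\varrho\,\omega_i\le G_{i-1}/4\le2\max\{\cE,\rho\,\omega_{i-1}\}
\le8\max\{\cE,\rho\,\omega_i\}.
\]
By Lemma~\ref{lem:growth}, $\cB(\theta^{(I)},\varphi^{-1}(G_I))$ is safe.

\emph{Second sphere.} Let $\varrho_i=\nu(4r\omega_i)^\kappa$, so that
$\varphi(\varrho_i)=4\omega_i\varrho_i$ and $\varrho_{i-1}\le4\varrho_i$. By
\eqref{eq:holder}, the point $-\nabla f(0)$ lies within
$\nu\Lambda^\kappa\le\varrho_0$ of $\hat\theta$. Given a point within
$\varrho_{i-1}$ of $\hat\theta$, call the procedure from it with $2^i$ steps and
radius $\varrho_{i-1}$. By Lemma~\ref{lem:growth}, the output satisfies
$\varphi(\norm{\theta-\hat\theta})\le\varrho_{i-1}\omega_i\le\varphi(\varrho_i)$.
After $I$ calls we have a safe sphere of radius $\varrho''=\varrho_I$.

\emph{Cost.} The product $X^\top\theta$ gives $D_K(\theta)$ and all the
$\delta_g(\theta)$. Including it, a call at level $i\ge1$ costs at most
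$5\cdot2^i$ products. The initialization costs three. The total is at most
$10(2T-2)+3\le20T$.
\end{proof}

\subsection{Strongly convex penalties and small active sets}

\begin{proposition}\label{prop:sc}
Under (A3), $2T+2$ products suffice to construct and test a safe sphere whose
radius satisfies $\varphi(\varrho)\le\cE+2\sigma^2\rho^2/(\mu T^2)$.
\end{proposition}

\begin{proof}
For $K=\R^p$ we have $-D_K(\theta)=f^*(-\theta)+\Omega^*(X^\top\theta)$. The
second term has an $L$-Lipschitz gradient with $L=\sigma^2/\mu$, and a gradient
costs two products. After $T$ steps from $\theta_\beta$, FISTA has error at most
$2L\norm{\theta_\beta-\hat\theta}^2/(T+1)^2$ \cite[Theorem~10.34]{Beck17}. Use
its output $\theta$ as center and $\varphi^{-1}(P(\beta)-D_K(\theta))$ as
radius.
\end{proof}

For $\kappa=1$ the right side is $(1+4\nu\sigma^2/(\mu T^2))\,\cE$. The
condition number that enters the strongly convex bound of \cite{NFS21} is thus
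divided by $T^2$.

The last construction is a single working set step in the manner of
\cite{JG15,MGS18}. It needs none of (A1)--(A3).

\begin{proposition}\label{prop:ws}
There is a safe test with at most $T+4$ products that identifies the active set
whenever $\rho<\delta/2$ and $T\ge s$.
\end{proposition}

\begin{proof}
Sort the groups by increasing $\delta_g(\theta_\beta)$. Let $\mathcal W$ be the
longest initial segment with at most $T$ features. Read these columns and
compute $X\beta^\star$, where $\beta^\star=(\beta_g^\star)_g$. Minimize $P$ with
the groups outside $\mathcal W$ fixed at $\beta_g^\star$. If a minimizer $x$
exists and $X^\top\theta_x\in\partial\Omega(x)$, then $\theta_x=\hat\theta$ and
we test the sphere $\cB(\theta_x,0)$. Otherwise we discard nothing. This is
safe.

By \eqref{eq:lip}, $\delta_g(\theta_\beta)\le\rho$ on $\cA$ and
$\delta_g(\theta_\beta)\ge\delta-\rho$ on $\cZ$. If $\rho<\delta/2$ and
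$T\ge s$, then $\mathcal W\supset\cA$. The restricted problem then has the same
solutions as the full one, and the check succeeds.
\end{proof}

\section{How soon can a safe rule identify the active set?}

The accuracy of the iterate and the margin enter the answer through the quantity
\begin{equation}\label{eq:q}
q=\frac{\min\{\rho,\delta\}}{\varphi(\delta)},\qquad\rho=\varphi^{-1}(\cE).
\end{equation}
In the smooth case, $q=2\nu\min\{\sqrt{2\nu\cE},\delta\}/\delta^2$.

\subsection{Complexity of one test}

Given $\beta$ and a power of two $T$, our rule runs all the applicable tests of
Propositions~\ref{prop:adapt}--\ref{prop:ws}. It is deterministic and safe, and
it makes at most $50T$ products. It does not use $\cE$, $\delta$ or $s$.

\begin{theorem}\label{thm:upper}
Let $c=2^{r+9}$. The rule identifies the active set in each of the following
cases:
\begin{enumerate}
\item[(i)] (A1) holds and $T\ge(c\,\ell\Lambda_1q)^{2/3}$;
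\item[(ii)] (A2) holds and $T\ge c\,\Lambda_2q$;
\item[(iii)] (A3) holds, $\rho\le\delta/4$ and $T\ge c\,\Lambda_3q$;
\item[(iv)] $\rho\le\delta/4$ and $T\ge s$.
\end{enumerate}
\end{theorem}

\begin{proof}
Case (iv) is Proposition~\ref{prop:ws}. In the other cases we exhibit a safe
radius below $\delta/2$. Recall that $\varphi(\delta/2)=2^{-r}\varphi(\delta)$.

In cases (i) and (ii) we have $\omega(T)q<2^{-r-4}$. If $\rho<\delta/8$, then
\[
8\cE<8^{1-r}\varphi(\delta)\le2^{-r}\varphi(\delta),\qquad
8\rho\,\omega(T)=8\omega(T)q\,\varphi(\delta)<2^{-r}\varphi(\delta).
\]
So $\varrho'<\delta/2$ in Proposition~\ref{prop:adapt}. If $\rho\ge\delta/8$,
then $q\ge\delta/(8\varphi(\delta))$ and
\[
\frac{\varphi(\varrho'')}{\varrho''}=4\omega(T)<2^{1-r}\frac{\varphi(\delta)}{\delta}
=\frac{\varphi(\delta/2)}{\delta/2}.
\]
Since $\varphi(t)/t$ is increasing, $\varrho''<\delta/2$.

In case (iii), $\sigma^2\rho^2/\mu=(\Lambda_3q)^2\varphi(\delta)$. The radius in
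Proposition~\ref{prop:sc} therefore satisfies
$\varphi(\varrho)\le(4^{-r}+2/c^2)\varphi(\delta)<2^{-r}\varphi(\delta)$.
\end{proof}

\subsection{A matching lower bound}

A rule that discards a feature must exclude a nearly null direction of the other
columns, along which the solution could move far enough to make that feature
active. We show that such a direction is hard to exclude.

Let $\PP_0$ be the law of a $d\times d$ matrix $W$ with independent $N(0,1)$
entries. We use two classical facts. First,
$\PP_0(\norm{W}>3\sqrt d)\le e^{-d/2}$ \cite[Theorem~II.13]{DS01}. Second, the
triangular factor $U$ of the QR decomposition of $W$ has independent entries,
with $U_{ii}\sim\chi_{d-i+1}$ and $U_{ij}\sim N(0,1)$ for $i<j$
\cite[Theorem~3.2.14]{Muirhead82}. As $|\det W|=\prod_iU_{ii}$, the function
$|\det W|^{-a}$ is integrable for $0<a<1$. Let $\PP_a$ be the law whose density
with respect to $\PP_0$ is proportional to it.

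\begin{lemma}\label{lem:gauss}
Let $m\ge1$, $d=10m+1$ and $\varepsilon>0$. For $a$ close enough to $1$:
\begin{enumerate}
\item[(i)] For any randomized procedure making at most $m$ adaptive products
with $W$ or $W^\top$, the laws of its output under $\PP_0$ and $\PP_a$ are at
total variation distance at most $1/4$.
\item[(ii)] With $\PP_0$-probability at least $0.9$, we have
$\norm{W}\le6\sqrt d$ and $|b_1|\le10\norm{Wb}$ for all $b\in\R^d$.
\item[(iii)] With $\PP_a$-probability at least $0.9$, we have
$\norm{W}\le6\sqrt d$, and some unit vector $u$ satisfies
$|u_1|\ge1/(10\sqrt d)$ and $\norm{Wu}\le\varepsilon/50$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Work under $\PP_0$ and assume that exactly $m$ products are made. Let
$\cF_0$ be generated by the random seed, and let $W_0=W$. We construct
increasing $\sigma$-fields $\cF_i$, which determine the first $i$ answers, such
that
\[
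W=Y_i+Q_iW_iQ_i'^\top .
\]
Here $Y_i,Q_i,Q_i'$ are $\cF_i$-measurable, and $W_i$ is a standard Gaussian
matrix of order $d-i$ independent of $\cF_i$.

Suppose that the next product is with $W$; the case of $W^\top$ is symmetric.
The answer is determined by $\cF_i$ and $W_iv$, for some $\cF_i$-measurable unit
vector $v$. Complete $v$ and $W_iv/\norm{W_iv}$, by a fixed measurable rule,
into orthogonal matrices $O$ and $O'$ having these first columns. Then
\[
O'^\top W_iO=\begin{pmatrix}\xi_i&y^\top\\0&W_{i+1}\end{pmatrix},
\qquad\xi_i=\norm{W_iv}.
\]
Given $\cF_i$, the last $d-i-1$ columns of $W_iO$ are standard Gaussian and
independent of the first. They remain so after multiplication by $O'^\top$.
Thus $\xi_i\sim\chi_{d-i}$ is independent of $\cF_i$. Moreover $W_{i+1}$ is
standard Gaussian and independent of the field $\cF_{i+1}$ generated by $\cF_i$,
$W_iv$ and $y$. This completes the induction.

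It follows that $|\det W|=\xi_0\cdots\xi_{m-1}|\det W_m|$, with $W_m$
independent of $\cF_m$. On $\cF_m$, the density of $\PP_a$ with respect to
$\PP_0$ is therefore $L=\prod_i(\xi_i^{-a}/\EE\xi_i^{-a})$. For $\xi\sim\chi_k$
with $k>2$, Jensen's inequality gives
\[
\EE\xi^{-2a}\le(\EE\xi^{-2})^a=(k-2)^{-a},\qquad
\EE\xi^{-a}\ge(\EE\xi^2)^{-a/2}=k^{-a/2}.
\]
Consequently
\[
\EE L^2\le\prod_{k=d-m+1}^d\frac{k}{k-2}=\frac{d(d-1)}{(d-m)(d-m-1)}
\le\frac{100}{81}.
\]
The distance is at most $\frac12\EE|L-1|\le\frac12\sqrt{19/81}<\frac14$.

(ii) We have $\norm{Wb}\ge|b_1|\,h$, where $h$ is the distance from the first
column to the span of the others. Since $h\sim\chi_1$, we have
$\PP_0(h<0.1)\le0.08$. Also $e^{-d/2}<0.005$.

(iii) Under $\PP_a$ the entries of $U$ are still independent. The only change is
that $U_{ii}\sim\chi_{d-i+1-a}$, which is stochastically smaller. We can thus
couple the two factors $U^{(a)}$ and $U^{(0)}$ so that they agree off the
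diagonal and $0\le U^{(a)}_{ii}\le U^{(0)}_{ii}$. Then
$\norm{U^{(a)}}\le2\norm{U^{(0)}}$, so $\PP_a(\norm{W}>6\sqrt d)<0.005$.

Let $u$ be a right singular vector for the least singular value of $W$. The last
row of $U$ shows that $\norm{Wu}\le U_{dd}$, and $U_{dd}^2$ has mean $1-a$. So
$\PP_a(\norm{Wu}>\varepsilon/50)\le0.01$ for $a$ close to $1$. Finally, $\PP_a$
is invariant under right multiplication by orthogonal matrices, so $u$ is
uniform on the sphere up to sign. A coordinate of a uniform unit vector has
density at most $\sqrt{d/(2\pi)}$. Hence $|u_1|<1/(10\sqrt d)$ has probability
at most $0.08$.
\end{proof}

\begin{theorem}\label{thm:lower}
For each $\kappa\in(0,1]$ there is $c_\kappa>0$ with the following property. Fix
positive numbers $\nu,\sigma,R,\Lambda_1,\mu,s,\delta,\cE$. Define
$\Lambda_2,\Lambda_3$ and $q$ from them as above, and let $m$ be an integer with
\begin{equation}\label{eq:lower}
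1\le m\le c_\kappa\min\{(\Lambda_1q)^{2/3},\ \Lambda_2q,\ \Lambda_3q,\ s\}.
\end{equation}
There are an iterate $\beta$ and a family of problems that differ only in $X$,
satisfy \eqref{eq:holder} and (A1)--(A3), and have at most $s$ active features,
such that no randomized rule making at most $m$ products has both of these
properties:
\begin{enumerate}
\item[(a)] on every problem of the family, it discards a group with
$\hat\beta_g\ne\beta_g^\star$ with probability at most $1/4$;
\item[(b)] on every problem of the family with $P(\beta)-\hat P\le\cE$ and
margin at least $\delta$, it identifies the active set with probability at least
$3/4$.
\end{enumerate}
\end{theorem}

Thus, for $\rho\le\delta/4$, the minimum in \eqref{eq:lower} is the worst-case
cost of identification, up to constants and a factor $\ell^{2/3}$ in its first
term. Under (A1) and (A2) alone, the first two terms give this cost for every
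$\rho$.

\begin{proof}
\emph{Normalization.} Consider three rescalings by a factor $h>0$, with $H_g$
and $M_j$ rescaled along with $X$.
\begin{itemize}
\item Replacing $(f,\Omega)$ by $(hf,h\Omega)$ maps $(\nu,\delta,\sigma)$ to
$(h\nu,h\delta,\sigma)$.
\item Replacing $(f,X)$ by $(f(h\,\cdot),X/h)$ maps it to
$(h^{1+\kappa}\nu,h\delta,\sigma/h)$.
\item Replacing $(\Omega,X)$ by $(\Omega(h\,\cdot),hX)$ maps it to
$(\nu,\delta,h\sigma)$.
\end{itemize}
None of them changes the numbers $\Lambda_iq$. We may therefore assume
$(\nu,\delta,\sigma)=(3,1/4,2)$.

\emph{The family.} Let $d=10m+1$ and
\[
\bar\rho=\min\{\rho,\delta\},\qquad\varepsilon=\frac{\bar\rho}{180\sqrt d},
\qquad\mu_0=\frac{\varepsilon^2}{2500\,d},\qquad R_0=\sqrt{3/\mu_0}.
\]
There are two groups, $b\in\R^d$ and $t\in\R$, and $\beta^\star=0$. For a matrix
$A\in\R^{d\times d}$ with $\norm{A}\le1$, set
\begin{gather*}
X(b,t)=(Ab,\ t-\varepsilon b_1),\qquad
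f(z,z_0)=\frac{\norm{z}^{1+\kappa}+|1+z_0|^{1+\kappa}}{1+\kappa},\\
\Omega(b,t)=\tfrac{\mu_0}2\norm{b}^2+\tfrac12|t|+\tfrac12(1-t)^2 .
\end{gather*}
Then $\norm{X}\le2$. We take $M_j=2$, $H_b=4I$, $H_t=1$, and the iterate
$\beta=0$. A product with $X$ or $X^\top$ can be simulated by one with $A$ or
$A^\top$.

The map $z\mapsto\norm{z}^{\kappa-1}z$ is $\kappa$-H\"older with constant $2$.
To see this, fix the norms of two points and square the desired inequality. Its
left side is affine in the cosine of their angle and its right side is concave.
It is thus enough to check collinear points, for which it is immediate. Hence
$f$ satisfies \eqref{eq:holder} with constant $2\sqrt2\le3$.

The penalty is $\mu_0$-strongly convex, $P\ge0$ and $P(0)\le3/2$. So the
solution is unique and has norm at most $R_0$. Up to factors depending only on
$\kappa$, $q$ equals $\bar\rho$, and both $R_0$ and $\mu_0^{-1/2}$ equal $d/q$.
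For $c_\kappa$ small enough, \eqref{eq:lower} therefore gives
\[
2\sqrt{d+1}\,R_0\le\Lambda_1,\qquad R_0\le R,\qquad\mu_0\ge\mu,\qquad d+1\le s .
\]
So the family satisfies all the stated bounds. From now on $A=W/(6\sqrt d)$.

\emph{On the event of Lemma~\ref{lem:gauss}(ii), $t$ must be discarded.} There
$\varepsilon b_1\le\bar\rho\norm{Ab}/3$. Tangent lower bounds at $0$ and Young's
inequality give
\[
P(b,t)\ge P(0)+\frac{\norm{Ab}^{1+\kappa}}{1+\kappa}-\varepsilon b_1
\ge P(0)-\frac{(\bar\rho/3)^r}{r}\ge P(0)-\varphi(\bar\rho).
\]
So $P(0)-\hat P\le\varphi(\bar\rho)\le\cE$. By Lemma~\ref{lem:growth},
$\hat\theta$ is within $\bar\rho\le1/4$ of $-\nabla f(0)=(0,-1)$. The column of
$t$ is $X_t=(0,1)$, so
\begin{equation}\label{eq:slack}
|X_t^\top\hat\theta+1|\le1/4 .
\end{equation}
Since $C_t=(-3/2,-1/2)$ and $C_b=\emptyset$, we get $\cZ=\{t\}$ with margin at
least $1/4$. Property (b) applies.

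\emph{On the event of Lemma~\ref{lem:gauss}(iii), $t$ must be kept.} Let
$b'=3u/(2\varepsilon u_1)$. Then $\varepsilon b'_1=3/2$,
$\norm{b'}\le15\sqrt d/\varepsilon$ and $\norm{Ab'}\le1/20$. Hence, for all $b$,
\[
P(b',1/2)\le0.05+0.045+0.375<1/2\le P(b,0).
\]
So $\hat t\ne0$, and discarding $t$ is an error.

\emph{Conclusion.} Suppose that a rule satisfies (a) and (b). Run it on
$A=W/(6\sqrt d)$, stopping it after $m$ products if $A$ is outside the family.
Under $\PP_0$ it discards $t$ with probability at least
$0.9\cdot\frac34=0.675$. Under $\PP_a$ it does so with probability at most
$\frac14+0.1=0.35$. The difference exceeds $1/4$, which contradicts
Lemma~\ref{lem:gauss}(i).
\end{proof}

\begin{remark}\label{rem:bounded}
Adding the constraints $\norm{b}\le R_0$ and $|t|\le R_0$ changes neither the
solution nor the margin. The lower bound thus also holds when the whole domain
of $\Omega$ has radius at most $R$, as in \eqref{eq:old}.
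\end{remark}

\begin{proposition}
For $\kappa=1$, Theorem~\ref{thm:lower} without (A3) and the term $\Lambda_3q$
holds for a family of Lasso problems
$\frac\nu2\norm{y-X\beta}^2+\lambda\norm{\beta}_1$.
\end{proposition}

\begin{proof}
The rescalings preserve this class, so we normalize
$(\nu,\delta,\sigma)=(1,1/6,4)$. Define $\bar\rho,\varepsilon,\mu_0,R_0$ and
$P(b,t)$ by the same formulas as above. For $x=(x',x'')\in\R^{2d}$, let $\Sigma$
be the sum of the entries of $x$. With $S=2\sqrt d\,R_0$, put
\begin{align*}
\widetilde P(x,t)&=P(x'-x'',t)+\tfrac1{2d}(S+d/2-\Sigma)^2+\tfrac12\norm{x}_1\\
&=P(x'-x'',t)+\tfrac1{2d}(S-\Sigma)^2+\tfrac12(\norm{x}_1-\Sigma)+\mathrm{const}.
\end{align*}
This is a Lasso objective with $\lambda=1/2$. With $b=x'-x''$, its design maps
$(x,t)$ to $(Ab,\sqrt{\mu_0}\,b,t-\varepsilon b_1,t,\Sigma/\sqrt d)$ and has
norm at most $4$. We take all $M_j=4$, $H_j=16$ for the coordinates of $x$, and
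$H_t=2$.

The two middle terms of the second line are nonnegative, and they vanish when
$x\ge0$ and $\Sigma=S$. We have $\norm{\hat b}_1<S$. Split $\hat b$ into its
positive and negative parts, and add $(S-\norm{\hat b}_1)/(2d)$ to every entry.
Together with $\hat t$, this gives a solution of norm at most $3R_0$ in which
all entries of $x$ are positive. Hence these $2d$ features are active, and every
solution has $(x'-x'',t)=(\hat b,\hat t)$.

Take the iterate with $t=0$ and all entries of $x$ equal to $S/(2d)$. Its
suboptimality is $P(0)-\hat P$, which is at most $\varphi(\bar\rho)\le\cE$ on
the event of Lemma~\ref{lem:gauss}(ii). On that event, the correlation of
feature $t$ with the optimal residual is the quantity
$X_t^\top\hat\theta+1$ in \eqref{eq:slack}. The margin is therefore at least
$(1/2-1/4)/\sqrt2\ge1/6$. The rest of the proof is unchanged, with a smaller
constant $c_1$.
\end{proof}

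\subsection{Number of iterations}

Let a solver produce iterates $\beta_k$ with $P(\beta_k)-\hat P\le C/k^\gamma$.
Fix $\tau>0$. At iterations $k=1,2,4,\dots$, apply our rule to $\beta_k$, with
$T$ the least power of two that is at least $k^\tau$. The first $k$ iterations
then involve $O(k^\tau)$ products. The budget of the Gap Safe rule applied at
every iteration corresponds to $\tau=1$. Define
\[
\bar k(\Lambda,\alpha)=\min\bigg\{
\Big(\frac{\Lambda\,\varphi^{-1}(C)}{\varphi(\delta)}\Big)^{\frac1{\alpha\tau+\gamma/r}},\
\Big(\frac{\Lambda\,\delta}{\varphi(\delta)}\Big)^{\frac1{\alpha\tau}}\bigg\}.
\]

\begin{corollary}\label{cor:iter}
With constants depending only on $\kappa,\gamma,\tau$, the active set is
identified after $k_0$ iterations, where
\[
k_0=\begin{cases}
O\big(1+\bar k(\ell\Lambda_1,3/2)\big)&\text{under (A1)},\\[2pt]
O\big(1+\bar k(\Lambda_2,1)\big)&\text{under (A2)},\\[2pt]
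O\big(1+(C/\varphi(\delta))^{1/\gamma}+s^{1/\tau}\big)&\text{in all cases}.
\end{cases}
\]
Conversely, consider a randomized rule that makes $O(k^\tau)$ products in its
first $k$ iterations and, whatever the iterates, errs with probability at most
$1/4$. In the worst case it needs at least a constant multiple of
$\bar k(\Lambda_1,3/2)$ iterations under (A1), and of $\bar k(\Lambda_2,1)$
iterations under (A2), to identify the active set with probability $3/4$.
\end{corollary}

\begin{proof}
At iteration $k$ we have $\rho\le\varphi^{-1}(C)k^{-\gamma/r}$, and so
\[
q\le q_k:=\min\{\varphi^{-1}(C)k^{-\gamma/r},\delta\}/\varphi(\delta).
\]
The inequality $k^{\alpha\tau}\ge\Lambda q_k$ is equivalent to
$k\ge\bar k(\Lambda,\alpha)$. The upper bounds now follow from cases (i), (ii)
and (iv) of Theorem~\ref{thm:upper}.

For the converse, let $k\ge1$ be at most a small constant times the stated
bound. Set $\cE=C/k^\gamma$, and choose the unused parameters of
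Theorem~\ref{thm:lower} so that their terms are large. The budget of the first
$k$ iterations then satisfies \eqref{eq:lower}. Let the solver return the
iterate $\beta$ of that theorem up to iteration $k$, and a solution afterwards.
It has the required rate on every problem to which (b) applies. Since (a) holds,
(b) fails at iteration $k$.
\end{proof}

As $\delta\to0$, the exponent of $1/\delta$ in $\bar k(\Lambda,\alpha)$ is
\[
\min\Big\{\frac{r^2}{\gamma+r\alpha\tau},\ \frac{r-1}{\alpha\tau}\Big\}.
\]
For $r=2$ and $\tau=1$ we obtain \eqref{eq:new} and the exponents of the
introduction. Every $\tau>0$ already improves on $4/\gamma$, although for
$\tau<1$ the number of products per iteration tends to zero. On the other hand,
under (A2) with $r=2$ and $\tau=1$, no safe rule reaches the exponent $2/\gamma$
when $\gamma>2$. Some extra assumption, like those of \cite{NFS21}, is then
necessary.

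\begin{remark}
Let $\kappa=1$. Consider a deterministic safe rule whose test depends only on
the current iterate and makes a bounded number of products, as the Gap Safe rule
does. On the sequence in the last proof it repeats a single test. If
$\delta/(\nu\sigma R)$ is small enough, Theorem~\ref{thm:lower} and
Remark~\ref{rem:bounded} show that it needs a constant multiple of
$(\nu^3\sigma^2R^2C/\delta^4)^{1/\gamma}$ iterations. So \eqref{eq:old} cannot
be improved by a finer analysis of such a rule.
\end{remark}

\paragraph{Related works.}
The closest work is \cite{NFS21}, whose analysis rests on the gap bounds of
\cite{DFTJ16}. Restricting the dual to a bounded set $K$ is the Lipschitzing
trick of the latter paper. Regions smaller than the Gap Safe sphere were
proposed in \cite{YY21,TEDH22}, and better dual points in \cite{MGS18}.
Theorem~\ref{thm:lower} limits any refinement of this kind according to the
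number of products it uses. Identification bounds for particular proximal
methods, such as \cite{NSH19}, concern the support of the iterates and do not
provide a certificate.

Each $\bar k$ has a term that does not involve the solver, and we claim no
novelty for the exponents of these terms. For smooth losses, $1/\delta$
corresponds to the classical $T^{-2}$ duality gap \cite{Nesterov05}. The order
$\delta^{-2/3}$ parallels the $\widetilde O(\epsilon^{-2/3})$ bound for
ball--simplex games \cite{KOS26} and the $T^{-3}$ rates on the $\ell_1$ ball
\cite{Ouyang26,LGD26,MBGM26}. The last two papers also treat H\"older gradients.
Lemma~\ref{lem:l2} and Proposition~\ref{prop:sc} apply known methods. For
$\kappa=1$ under (A2), a warm start bound of the order of
Proposition~\ref{prop:adapt} can also be derived from FISTA-G \cite{LPR21}. To
our knowledge, the dependence of safe identification on both the rate and the
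budget, and its optimality, have not been established before.

The observation that a Gaussian block survives adaptive products comes from
\cite{BHSW20}, and a two-sided version is used in \cite{WF26}. Wishart matrices
with nearby degrees of freedom are shown to be hard to distinguish in
\cite{SW23}; see also \cite{DEM26} for linear systems. Lemma~\ref{lem:gauss}
follows this line. Tilting by the determinant gives the likelihood ratio in
closed form and loses no logarithm.

\section{Conclusion}

We have determined how the time to safe identification depends on the rate of an
arbitrary solver and on the number of products given to the screening rule. The
answer is tight up to constants under a Euclidean bound on the solution, and up
to a factor $\ell^{2/3}$ in the number of products under a weighted $\ell_1$
bound.

These results count products, and the lower bounds are for problems whose
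dimension is proportional to the budget. The constructions under (A2) and (A3)
use only proximal steps and conjugates. Those of Lemma~\ref{lem:l1} and
Proposition~\ref{prop:ws} solve auxiliary problems with a known matrix of rank
$O(T)$, and we have not bounded their arithmetic cost. Doing so, and deciding
whether the factor $\ell^{2/3}$ is needed, are left for future work.

\end{document}
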